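# A SHORT PROOF OF SEQUENTIAL OPTIMALITY CONDITIONS FOR CONVEX VECTOR OPTIMIZATION PROBLEMS IN REFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** G. M. Lee and K. B. Lee characterized the efficient solutions of a vector optimization problem by a sequential multiplier condition which needs no constraint qualification. The data are continuous cone-convex mappings on a reflexive Banach space, and the ordering cone admits a strictly positive functional. We prove their theorem, under the same hypotheses, by one separation argument applied to affine minorants of the Lagrangians. The proof needs no Farkas lemma, no sum rule and no calculus of conjugate functions. Their condition with exact subgradients at nearby points is also proved, and an example shows that reflexivity cannot be omitted.

*2020 Mathematics Subject Classification.* 90C29, 90C46.

*Key words and phrases.* convex vector optimization, efficient solution, sequential optimality condition, affine minorant, separation theorem.

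## 1. Introduction

A feasible point $a$ of a vector optimization problem is efficient if no feasible point has a better objective value. One can test this by minimizing a scalar function over the feasible points which are at least as good as $a$. When $a$ is efficient, however, the added constraint cannot hold strictly, and Lagrange multipliers may fail to exist. It is therefore natural to describe efficiency by sequences of multipliers.

For scalar convex programs, Thibault ([13]) and Jeyakumar, Lee and Dinh ([10]) obtained sequential multiplier rules which require no constraint qualification. Lee and Lee ([11, Theorems 3.1 and 3.2]) proved such rules for efficient solutions of continuous cone-convex problems on a reflexive Banach space, given a strictly positive functional on the ordering cone. Boţ, Csetnek and Wanka ([2]) derived general sequential conditions from conjugates of perturbation functions, and Boţ, Grad and Wanka ([3]) treated composite and vector problems. For smooth problems on $\mathbb{R}^n$, see Tuyen, Xiao and Son ([14]).

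The proof of the main theorem of [11] begins with a scalarization in the manner of Corley ([6]). It then combines four results:

1. the subdifferential condition for a minimum over a convex set;
2. an asymptotic Farkas lemma for cone-convex systems ([10]);
3. the formula for the epigraph of the conjugate of a sum;
4. the description of the epigraph of a conjugate by $\epsilon$-subdifferentials ([9]).

Our purpose is to give a proof which needs none of the four. Results 1 and 3 serve to split a functional into parts belonging to the objective and to the constraints. We work from the outset with sums of three affine minorants, so nothing has to be split. These sums form a convex set. If the zero function were outside its closure, the separating functional would give a feasible point better than $a$. Hence a sequence of such sums tends to zero, and a subsequence is the required multiplier sequence. The subgradient of the objective appears only at the end, as a weak limit.

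The theorems are those of [11], and our contribution is this direct argument. Its ingredients have a history. Duffin ([7]) and Jeroslow ([8]) used affine minorants to obtain duality without constraint qualifications in $\mathbb{R}^n$; see also Borwein ([1]). Separation in $X^*\times\mathbb{R}$ is the usual tool behind asymptotic Farkas lemmas. The subgradient of the objective is also allowed to vary in [2] and [13]. The passage to nearby points follows the idea of Brøndsted and Rockafellar ([5]), as in [10] and [11], and we prove that step in full.

Section 2 fixes the notation and lists the textbook facts that we use. Section 3 contains the two theorems and their proofs. Section 4 gives two examples.

## 2. Preliminaries

All spaces are real. Except in Example 4.2, $X$ is a reflexive Banach space. Let $Y$ and $Z$ be Banach spaces with closed convex cones $K\subset Y$ and $T\subset Z$. Put

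$$K^+=\{\mu\in Y^* : \mu(k)\ge 0\ \ \forall k\in K\},\qquad K^{+i}=\{\theta\in Y^* : \theta(k)>0\ \ \forall k\in K\setminus\{0\}\},$$

and define $T^+$ in the same way. We study the problem

$$\textbf{(ACVP)}\qquad \text{Minimize}\quad f(x)\qquad\text{subject to}\quad g(x)\in -T.$$

Here $f:X\to Y$ is continuous and $K$-convex, that is,

$$tf(x)+(1-t)f(x')-f(tx+(1-t)x')\in K\qquad (x,x'\in X,\ 0\le t\le 1),$$

and $g:X\to Z$ is continuous and $T$-convex. Thus the compositions $\mu f$ and $\lambda g$ are continuous convex functions for $\mu\in K^+$ and $\lambda\in T^+$.

Let $S=\{x\in X: g(x)\in -T\}$. A point $a\in S$ is *efficient*, written $a\in \mathit{Eff}(\mathbf{ACVP})$, if $x\in S$ and $f(x)-f(a)\in -K$ imply $f(x)=f(a)$.

**Definition 2.1.** Let $q:X\to\mathbb{R}$ be convex, $a\in X$ and $\epsilon\ge 0$.

(1) The $\epsilon$-subdifferential of $q$ at $a$ is
$$\partial_\epsilon q(a)=\{v\in X^*: v(x-a)-\epsilon\le q(x)-q(a)\ \ \forall x\in X\},$$
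and $\partial q(a)=\partial_0q(a)$.

(2) The epigraph of the conjugate of $q$ is
$$\operatorname{epi}q^*=\{(v,r)\in X^*\times\mathbb{R}: v(x)-r\le q(x)\ \ \forall x\in X\}.$$

So $\operatorname{epi}q^*$ simply lists the continuous affine minorants $v-r$ of $q$. We write $\operatorname{cl}$ for the weak* closure in $X^*\times\mathbb{R}$.

The proof of the main theorem uses only the following three facts (see [4], [12]).

**(F1)** If $C$ is a nonempty convex subset of a normed space and $y$ is outside its norm closure, then $\sup_C\xi<\xi(y)$ for some continuous linear functional $\xi$. In particular, if $y\in Z$ and $\sup_{\lambda\in T^+}\lambda(y)<\infty$, then $y\in -T$. The same holds for $K$.

**(F2)** A continuous convex function $q:X\to\mathbb{R}$ has a subgradient at every point. In other words, at every point some continuous affine minorant of $q$ agrees with $q$.

**(F3)** A bounded sequence in a reflexive Banach space has a weakly convergent subsequence. This applies to $X$ and to $X^*$.

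The next lemma is standard, and is needed only for the condition at nearby points.

**Lemma 2.1.** *Let $q:X\to[0,\infty)$ be continuous and convex, and let $c>0$ satisfy $q(0)\le c^2$. Then there exist $b\in X$ and $e\in\partial q(b)$ such that $\|b\|\le c$, $q(b)\le c^2$ and $\|e\|\le c$.*

*Proof.* The function $q+c\|\cdot\|$ is coercive, and it is weakly lower semicontinuous by (F2). By (F3) it has a minimizer $b$. The inequality $q(b)+c\|b\|\le q(0)\le c^2$ gives the first two estimates.

Minimality also gives $q(x)\ge q(b)-c\|x-b\|$ for all $x$. Hence the open convex set $\{(x,t): t<q(b)-c\|x-b\|\}$ misses the epigraph of $q$, and by the Hahn–Banach theorem a closed hyperplane separates the two sets. Both sets project onto $X$, so the hyperplane is the graph of a continuous affine function $\ell$, and

$$q(b)-c\|x-b\|\le \ell(x)\le q(x)\qquad\forall x\in X.$$

Then $\ell(b)=q(b)$, and the linear part $e$ of $\ell$ satisfies $e\in\partial q(b)$ and $\|e\|\le c$. □

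## 3. Optimality conditions

We first prove the main theorem of [11], under the assumptions of Section 2.

**Theorem 3.1.** ([11, Theorem 3.1]) *For $\theta\in K^{+i}$ and $a\in S$, the following statements are equivalent.*

(i) $a\in \mathit{Eff}(\mathbf{ACVP})$.

(ii) *For some $u\in\partial(\theta f)(a)$ we have $-(u,u(a))\in\operatorname{cl}M$, where*
$$M=\bigcup_{\lambda\in T^+}\operatorname{epi}(\lambda g)^*+\bigcup_{\mu\in K^+}\big[\operatorname{epi}(\mu f)^*+(0,(\mu f)(a))\big].$$

(iii) *There are $u\in\partial(\theta f)(a)$ and sequences $\lambda_n\in T^+$, $\mu_n\in K^+$, $\delta_n\ge0$, $\epsilon_n\ge 0$, $v_n\in\partial_{\delta_n}(\lambda_ng)(a)$, $w_n\in\partial_{\epsilon_n}(\mu_nf)(a)$ with*
$$v_n+w_n\xrightarrow{w^*}-u,\qquad \delta_n\to0,\qquad\epsilon_n\to0,\qquad(\lambda_ng)(a)\to0.$$

*Proof.* We may assume that $a=0$ and $f(0)=0$. Indeed, replacing $f$ by $f(a+\cdot)-f(a)$ and $g$ by $g(a+\cdot)$ does not affect (i) or (iii). It transforms both the point and the set in (ii) by the weak* homeomorphism $(z,r)\mapsto(z,r-z(a))$.

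(i) ⇒ (iii). Let $W\subset X^*\times\mathbb{R}$ be the set of all pairs $(u+v+w,\ \gamma+\delta+\epsilon)$, where $u,v,w\in X^*$ and $\gamma,\delta,\epsilon\in\mathbb{R}$ satisfy

$$u-\gamma\le\theta f,\qquad v-\delta\le\lambda g,\qquad w-\epsilon\le\mu f\qquad\text{on }X \tag{3.1}$$

for some $\lambda\in T^+$ and $\mu\in K^+$. These are linear inequalities in $(u,v,w,\gamma,\delta,\epsilon,\lambda,\mu)$, so $W$ is convex. It is nonempty by (F2). Evaluating (3.1) at $0$ gives

$$\gamma\ge0,\qquad \delta\ge-(\lambda g)(0)\ge 0,\qquad\epsilon\ge0. \tag{3.2}$$

We claim that $(0,0)$ lies in the norm closure of $W$. Otherwise, (F1) and reflexivity give $d\in X$ and $t\in\mathbb{R}$ such that $z(d)-tr<0$ for all $(z,r)\in W$. Since $r\ge0$ on $W$, we may increase $t$ and assume $t>0$. Then $\bar x=d/t$ satisfies $z(\bar x)-r<0$ for all $(z,r)\in W$. For any $\lambda$ and $\mu$, (F2) lets us choose the three minorants in (3.1) with equality at $\bar x$. Therefore

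$$(\theta f)(\bar x)+(\lambda g)(\bar x)+(\mu f)(\bar x)<0\qquad\forall\lambda\in T^+,\ \forall\mu\in K^+.$$

By (F1), taking $\mu=0$ gives $g(\bar x)\in-T$, and taking $\lambda=0$ gives $f(\bar x)\in-K$. Taking both equal to zero gives $f(\bar x)\ne0$. This contradicts (i), and the claim follows.

So there is a sequence of solutions of (3.1) with

$$\|u_n+v_n+w_n\|\to0,\qquad\gamma_n+\delta_n+\epsilon_n\to0.$$

By (3.2), each of $\gamma_n$, $\delta_n$, $\epsilon_n$ and $(\lambda_ng)(0)$ tends to $0$. Since $(\lambda_ng)(0)\le0$ and $(\mu_nf)(0)=0$, (3.1) shows that $v_n\in\partial_{\delta_n}(\lambda_ng)(0)$ and $w_n\in\partial_{\epsilon_n}(\mu_nf)(0)$.

By continuity, $\theta f\le1$ on a ball of some radius $\rho>0$ about $0$, so (3.1) gives $\|u_n\|\le(1+\gamma_n)/\rho$. By (F3) we may pass to a subsequence with $u_n\xrightarrow{w^*}u$. Then $v_n+w_n\xrightarrow{w^*}-u$. Moreover $u\le\theta f$ on $X$, that is, $u\in\partial(\theta f)(0)$.

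(iii) ⇒ (ii). By Definition 2.1, the pairs $(v_n,\ \delta_n-(\lambda_ng)(0))+(w_n,\epsilon_n)$ belong to $M$. They converge weak* to $(-u,0)$.

(ii) ⇒ (i). Let $x\in S$ and $f(x)\in-K$. Each $(z,r)\in M$ satisfies

$$z(x)-r\le(\lambda g)(x)+(\mu f)(x)\le0$$

for some $\lambda\in T^+$ and $\mu\in K^+$. The inequality $z(x)-r\le 0$ persists on $\operatorname{cl}M$, and hence $0\le u(x)\le(\theta f)(x)$. Since $\theta\in K^{+i}$ and $f(x)\in -K$, this forces $f(x)=0$. □

The second theorem replaces the $\epsilon$-subgradients by exact subgradients at points close to $a$.

**Theorem 3.2.** ([11, Theorem 3.2]) *For $\theta\in K^{+i}$ and $a\in S$, we have $a\in \mathit{Eff}(\mathbf{ACVP})$ if and only if there are $u\in\partial(\theta f)(a)$ and sequences $\lambda_n\in T^+$, $\mu_n\in K^+$, $x_n\in X$, $s_n\in\partial(\lambda_ng+\mu_nf)(x_n)$ with*

$$s_n\xrightarrow{w^*}-u,\qquad\|x_n-a\|\to0,\qquad(\lambda_ng+\mu_nf)(x_n)-(\mu_nf)(a)\to0.$$

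*Proof.* As before, assume that $a=0$ and $f(0)=0$. Write $p_n=\lambda_ng+\mu_nf$.

Suppose that $0$ is efficient, and take $u$ and the sequences constructed in the preceding proof. Put $z_n=v_n+w_n$ and $r_n=\delta_n+\epsilon_n$. Then $(z_n)$ is bounded, $z_n\xrightarrow{w^*}-u$ and $r_n\to0$. By (3.1), the function $q_n=p_n-z_n+r_n$ is nonnegative, and $q_n(0)\le r_n$.

Lemma 2.1 with $c=\sqrt{r_n}+1/n$ gives $x_n\in X$ and $e_n\in\partial q_n(x_n)$ such that $\|x_n\|$, $q_n(x_n)$ and $\|e_n\|$ tend to $0$. Then $s_n=z_n+e_n$ belongs to $\partial p_n(x_n)$ and converges weak* to $-u$. Also

$$p_n(x_n)=q_n(x_n)+z_n(x_n)-r_n\to0.$$

Conversely, suppose that such sequences exist. By the uniform boundedness principle $(s_n)$ is bounded, so $s_n(x_n)\to0$. If $x\in S$ and $f(x)\in-K$, then

$$0\ge p_n(x)\ge p_n(x_n)+s_n(x-x_n)\longrightarrow-u(x).$$

Hence $(\theta f)(x)\ge u(x)\ge0$, and so $f(x)=0$. □

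**Remark 3.1.** Both theorems remain true with norm convergence in place of weak* convergence. Normalize as above. The set $M$ is convex for the same reason as $W$, so by (F1) and reflexivity its weak* closure equals its norm closure. Thus (ii) gives solutions of the last two inequalities in (3.1) with $(v_n+w_n,\ \delta_n+\epsilon_n)\to(-u,0)$ in norm. As before, (3.1) and (3.2) yield the remaining assertions of (iii). With these sequences, the proof of Theorem 3.2 gives $\|s_n+u\|\to0$.

## 4. Examples

We first follow the construction on the problem of [11, Example 5.1]. It shows that the origin need not belong to $W$ itself.

**Example 4.1.** Let $X=Z=\mathbb{R}$, $Y=\mathbb{R}^2$, $T=\mathbb{R}_+$, $K=\mathbb{R}^2_+$, $f(x)=(x,x^2)$, $g(x)=x$ and $\theta=(1,1)$. The point $a=0$ is efficient. For $\lambda_n=0$ and $\mu_n=(0,n)$, the inequalities

$$x\le x+x^2,\qquad 0\le0,\qquad -x-\frac1{4n}\le nx^2$$

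are an instance of (3.1). Hence $(0,\frac1{4n})\in W$, and Theorem 3.1 (iii) holds with $u=1$, $v_n=0$, $w_n=-1$, $\delta_n=0$ and $\epsilon_n=\frac1{4n}$. The third inequality is an equality at $x_n=-\frac1{2n}$, which gives the condition of Theorem 3.2 with $s_n=-1$.

If $(0,0)$ belonged to $W$, there would be $\lambda\ge0$ and $\mu=(\alpha,\beta)\in\mathbb{R}^2_+$ with $(1+\lambda+\alpha)x+(1+\beta)x^2\ge0$ for all $x$. This fails for small negative $x$.

The next example shows that (i) need not imply (iii) when $X$ is not reflexive. It adapts von Neumann's classical set $\{e_j+je_k\}$.

**Example 4.2.** Let $X=c_0$, with coordinate functionals $e_0,e_1,\ldots\in\ell^1=X^*$. Let $Y=\mathbb{R}$, $K=\mathbb{R}_+$ and $\theta=1$. Let $Z$ be the space $\ell^2$ indexed by the pairs $j,k\ge1$, and let $T$ be its nonnegative cone. Define continuous linear mappings by

$$f=e_0,\qquad g(x)=\Big(2^{-j-k}\,(e_j+je_k-e_0)(x)\Big)_{j,k\ge1}.$$

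If $x\in S$, then $e_j(x)+je_k(x)\le f(x)$ for all $j,k$. Letting $k\to\infty$ and then $j\to\infty$ gives $f(x)\ge0$. So $a=0$ is efficient.

Suppose that (iii) holds. The only $\epsilon$-subgradient of a continuous linear functional is the functional itself, so $(1+\mu_n)e_0+\lambda_ng\xrightarrow{w^*}0$. Dividing by $1+\mu_n\ge 1$, we get numbers $c^n_{jk}\ge0$ such that

$$y_n:=e_0+\sum_{j,k\ge1}c^n_{jk}\,(e_j+je_k-e_0)\xrightarrow{w^*}0,$$

where each series converges absolutely in $\ell^1$. The coordinate of index $0$ shows that $\sigma_n:=\sum_{j,k}c^n_{jk}\to1$.

By uniform boundedness there is an integer $R\ge1$ with $\|y_n\|_1\le R$ for all $n$. Then $\sum_{j,k}j\,c^n_{jk}\le R$, so the coefficients $c^n_{jk}$ with $j>2R$ add up to at most $\frac12$. Consequently the coordinates of $y_n$ with indices $1,\ldots,2R$ add up to at least $\sigma_n-\frac12$, which tends to $\frac12$. This contradicts $y_n\xrightarrow{w^*}0$.
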